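# Planar and Surface Embedding in Linear Work and Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A planar embedding can be found sequentially in linear time, but the deterministic parallel algorithms published for this task spend superlinear work to reach polylogarithmic depth. We remove this overhead, for the plane and for every other fixed surface.

For each fixed closed surface $\Sigma$, we give a deterministic CRCW PRAM algorithm that takes a simple $n$-vertex graph as adjacency arrays and either embeds it in $\Sigma$ or reports that no embedding exists. It uses $O(n)$ work, $O(n)$ space and $O(\log n)$ depth. The hidden constants, and a finite table built into the algorithm, depend on $\Sigma$.

The proof has two parts. First, an embeddable subgraph that meets the rest of the graph in $t\ge1$ vertices can be exchanged for one with $O(t)$ edges, and the exchange can be reversed in any embedding without moving any other edge. Second, a culled partition shows that a large embeddable graph admits linearly many size-reducing exchanges, each of which can be found in constant time.

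## 1 Introduction

A parallel algorithm is *work-efficient* if its total number of operations is within a constant factor of the best sequential time. Combining this with polylogarithmic depth is hardest when the sequential time is linear, since the algorithm cannot then afford even to comparison-sort its input.

Hutton and Melrod [16] obtained linear work with high probability for semisorting, maximal independent set and $(\Delta+1)$-coloring. Their graph framework culls vertices of high degree, partitions what remains, and extends a solution from one piece to the next. The two graph problems have since been solved in deterministic linear work [12, 17]. The framework needs every solution on a piece to extend to the whole graph. Planar embedding is a basic linear-time problem without this property, because a wrong choice in one piece can make the rest impossible to draw.

**Planarity.** Hopcroft and Tarjan [15] tested planarity in linear time. JáJá and Simon [18] placed the problem in NC, and Klein and Reif [20] achieved $O(\log^2 n)$ depth with $n$ processors. Ramachandran and Reif [24] construct an embedding in $O(\log n)$ depth at the cost of connectivity and bucket sorting. With the best known deterministic sort [4], this is $O(n\log\log n)$ work. Hagerup [14] gave linear-work algorithms for connectivity and biconnectivity of planar graphs. We know of no published deterministic algorithm that finds planar embeddings in linear work and polylogarithmic depth.

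**Other surfaces.** Mohar [22] embeds graphs in any fixed surface in linear sequential time; see also Kawarabayashi, Mohar and Reed [19]. Elberfeld and Kawarabayashi [10] embed graphs of bounded Euler genus in logarithmic space, which gives polylogarithmic depth with polynomial work.

**Our contributions.** We achieve the work of the sequential algorithms together with the depth of [24].

**Theorem 1.1.** *Fix a closed surface $\Sigma$. There is a deterministic CRCW PRAM algorithm that, given a simple $n$-vertex graph as adjacency arrays, outputs an embedding of the graph in $\Sigma$ or correctly reports that none exists. It uses $O(n)$ work, $O(n)$ space and $O(\log n)$ depth.*

The output is the usual combinatorial description of an embedding (Section 2.2). For the sphere, it is the cyclic order of the edges at each vertex of a planar drawing. The constants depend on $\Sigma$ and are very large, and we do not estimate them. On rejection, the algorithm does not return a forbidden subgraph.

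The algorithm repeatedly replaces constant-size subgraphs by smaller ones, embeds the constant-size graph that remains, and reverses the replacements. The main new ingredient is Theorem 3.1, which supplies small replacements that can be reversed independently of each other. The algorithm never computes a spanning tree or a separator.

**Earlier ideas that we use.** Solving problems by local replacement goes back to Arnborg, Courcelle, Proskurowski and Seese [2]. Bodlaender and Hagerup [5] made the method work-efficient in logarithmic depth on graphs of bounded treewidth, and constructive versions appear in [6]. We take from [5] the idea of searching only a bounded distance along adjacency lists.

Planarity certificates of size linear in their boundary are used in dynamic algorithms [11], and Zeh [27] uses such substitutes to embed planar graphs in external memory. Baste, Sau and Thilikos [3] prove a linear bound for substitutes that preserve minor containment. Our size bound follows their outline: finitely many classes, irrelevant parts, and small treewidth. We need a different equivalence, because preserving the existence of an embedding does not tell us how to recover one. The arguments with walls and nested cycles in Section 3.4 are of a classical kind [19, 26]. Section 4 adapts the cull-then-partition scheme of [16].

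## 2 Preliminaries

Throughout, $\Sigma$ is a fixed closed connected surface of Euler genus $g=2-\chi(\Sigma)$. All constants may depend on $\Sigma$, and $n$ is assumed to exceed a suitable constant.

### 2.1 Model and primitives

We use the arbitrary CRCW PRAM with $O(\log n)$-bit words. *Work* counts operations and *depth* counts parallel steps. We need the following deterministic primitives, on inputs of length $\ell=O(n)$.

- **Scan.** Prefix sums of $O(\log n)$-bit integers, and hence array compaction, take $O(\ell)$ work and $O(\log n/\log\log n)$ depth [8].
- **List ranking.** Prefix sums along linked lists take $O(\ell)$ work and $O(\log n)$ depth [8].
- **Comparison sort.** This takes $O(\ell\log \ell)$ work and $O(\log \ell)$ depth [7].
- **Color reduction.** In a graph of bounded degree, a proper coloring with $b$-bit colors, $b=O(\log n)$, can be turned into one with $O(\log b)$-bit colors in $O(\ell)$ work and $O(1)$ depth [13].

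The lookup tables for these primitives are built once, in $O(n)$ work and $O(\log n)$ depth.

### 2.2 Graphs on surfaces

We refer to [23] for background. Graphs other than the input may have loops and parallel edges. Each edge has two ends, called *darts*. All maps are piecewise linear, and *drawings* have no crossings.

Given a drawing, choose a local orientation at each vertex. The resulting *scheme* consists of the cyclic order of the darts at each vertex, called its *rotation*, and a sign for each edge. The sign is positive if the two local orientations agree along the edge. If $\Sigma$ is orientable, we take all local orientations from one orientation of $\Sigma$, so that all signs are positive. A *$\Sigma$-scheme* is the scheme of a drawing in $\Sigma$. This is what our algorithm outputs.

The *ribbon* of a drawn graph is a thin closed neighborhood of it. A compact connected surface is *planar* if it embeds in the sphere. We use three standard facts.

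- **(T1)** A simple graph on $v$ vertices that embeds in $\Sigma$ has at most $3v+3g$ edges, and at most $2v+2g$ if it is bipartite.
- **(T2)** Among pairwise disjoint compact connected subsurfaces of $\Sigma$, at most $g$ are nonplanar. Indeed, each nonplanar one contains two closed curves with odd intersection number. They therefore supply independent classes in $H_1(\Sigma;\mathbb Z_2)$, which has dimension $g$.
- **(T3)** A drawing can be moved off any closed disc in the interior of a surface, by a homeomorphism supported in a slightly larger disc. To do so, expand a small disc that the drawing misses.

A cycle of a drawn graph is *exposed* if it is two-sided and all other edges at its vertices leave it on the same side. A boundary circle of the ribbon then runs parallel to the cycle.

**Lemma 2.1.** *Let $H$ be a connected drawn graph with a planar ribbon. If $C$ is an induced cycle of $H$ and $H-V(C)$ is connected, then $C$ is exposed in $H$.*

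*Proof.* Embed the ribbon in the sphere. By the Jordan curve theorem, $H-V(C)$ lies on one side of $C$, and so do all edges joining it to $C$. ∎

### 2.3 Separators and walls

The first result is the separator theorem of Alon, Seymour and Thomas [1], applied recursively as in Lipton and Tarjan [21].

**Theorem 2.2.** *For every $\delta>0$ there is $r_0$ such that, from any $v$-vertex graph embeddable in $\Sigma$, one can delete at most $\delta v$ vertices and leave components of at most $r_0$ vertices.*

A *$k$-wall* is a subdivision of the graph formed by a $k\times k$ parallelogram of cells in the hexagonal tiling. The cycles corresponding to the cells are its *bricks*. A brick is *inner* if it has six neighboring bricks. Distances between bricks are measured in the tiling. The linear grid-minor theorem for bounded genus [9] gives the following.

**Theorem 2.3.** *A graph embeddable in $\Sigma$ with no $k$-wall as a subgraph has treewidth $O(k)$.*

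**Lemma 2.4** ([25]). *If $P$ has treewidth $w$ and $B\subseteq V(P)$, there is a set $S$ of at most $w+1$ vertices such that the components of $P-S$ can be divided into two groups, each containing at most $2|B|/3$ vertices of $B$.*

## 3 Compressing a Piece

### 3.1 Overview

Suppose that we replace a subgraph $P$ by a smaller graph $R$ and later obtain a drawing of the result. To reverse many replacements at once, we want to draw $P$ in the space occupied by $R$. We therefore compare two graphs by the spaces in which they can be drawn.

**Definition 3.1.** A *piece* is a graph $P$ without isolated vertices, together with a nonempty set $B\subseteq V(P)$ of *boundary* vertices. The other vertices are *interior*.

**Definition 3.2.** A *template* for $B$ consists of:

- a compact surface $M$, possibly disconnected;
- finitely many points of $\partial M$, called *ports*, labeled by elements of $B$ so that every label is used;
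- a map $\varphi:M\to\Sigma$ that identifies ports with equal labels and is otherwise injective.

A piece with boundary $B$ *fits* the template if it has a drawing that puts each $b\in B$ at the image of the ports labeled $b$, and everything else in $\varphi(M\setminus\partial M)$. Two pieces with boundary $B$ are *equivalent* if they fit the same templates.

Pulled back to $M$, such a drawing ends each dart at $b$ in some port labeled $b$. A port may receive any number of darts, including none. Thus fitting depends only on the homeomorphism type of $M$ with its labeled ports.

**Results and organization.** This section proves the following theorem.

**Theorem 3.1.** *There is an integer $c\ge1$ such that every piece that embeds in $\Sigma$ and has $t$ boundary vertices is equivalent to a piece with at most $ct$ edges.*

Section 3.2 shows that equivalent pieces are interchangeable. Section 3.3 shows that there are finitely many classes for each $t$. Section 3.4 bounds the treewidth of a smallest member of a class, and Section 3.5 bounds its size.

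### 3.2 Substitution

Let $G=Q\cup F$, where $Q$ and $F$ are edge-disjoint and $Q$ is a piece whose boundary $B_Q$ contains $V(Q)\cap V(F)$. To *replace* $Q$ by a piece $R$ with the same boundary is to form $R\cup F$, using new interior vertices.

Given a drawing of $G$ in $\Sigma$, form the *tube* of $Q$ as follows. Thicken its interior vertices to discs and its edges to bands, and let each band narrow to a point where it reaches a boundary vertex. The tube is a template for $B_Q$, with one port for each dart of $Q$ at a boundary vertex. The piece $Q$ fits it. If the tube is thin enough, it meets the drawing of $F$ only in $B_Q$.

**Lemma 3.2.** *Let $R$ be equivalent to $Q$.*

1. *$Q\cup F$ embeds in $\Sigma$ if and only if $R\cup F$ does.*
2. *If $Q\cup F$ is a piece with boundary $B$, and $B\cap V(Q)\subseteq B_Q$, then $R\cup F$ with boundary $B$ is equivalent to it.*

*Proof.* Given a drawing of $Q\cup F$, erase $Q$ and draw $R$ in its tube. This gives a drawing of $R\cup F$. If the first drawing witnesses that $Q\cup F$ fits a template $M$, choose the tube inside $\varphi(M\setminus\partial M)\cup B$. The new drawing then witnesses that $R\cup F$ fits $M$. The converses follow by symmetry. ∎

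### 3.3 Finitely many classes

**Lemma 3.3.** *For each set $B$ of size $t\ge1$, the pieces with boundary $B$ fall into finitely many equivalence classes.*

*Proof.* We simplify an arbitrary template to one of finitely many, without changing which pieces fit it.

Call the components of $\Sigma\setminus\varphi(M)$ *regions*. Around the point representing $b\in B$, each port labeled $b$ occupies a sector. These sectors alternate with equally many gaps, which we call *corners*. Each corner belongs to a region. Apply the following operations while possible.

- **(a)** If a region is an open disc with no corners, add it to $M$. By (T3), no new piece fits.
- **(b)** If two distinct ports with the same label are consecutive on a circle of $\partial M$, unmark one of them, and shrink the image near it so that it is no longer identified with the others. Darts that ended there can be prolonged alongside the boundary arc to the other port.
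- **(c)** If two components are discs with the same one or two labeled ports, delete one. The contents of both can be drawn side by side in the other.
- **(d)** Delete a planar component with no ports. Its contents can be redrawn in a small empty disc of another component.

No component is ever a closed surface, since it would cover $\Sigma$ and leave no room for the ports. Hence each operation lowers the total number of ports and boundary circles, and the process ends.

Let the final template have $p$ ports, and hence $p$ corners. By (a), every disc region has a corner. Suppose one has exactly one corner, at $b$. Its boundary is then a single arc of $\partial M$ from a port to the next port, and both are labeled $b$. By (b), they are the same port. The corner has that port on both sides, so it is the only corner at $b$. Thus at most $t$ disc regions have a single corner, and there are at most $(p+t)/2$ disc regions in all.

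Every other region has Euler characteristic at most $0$, and $\chi(\varphi(M))=\chi(M)-p+t$. Therefore
$$2-g\le \chi(M)-p+t+\frac{p+t}{2}.$$
Writing $p_C$ for the number of ports on a component $C$ of $M$, we obtain
$$\sum_C\bigl(p_C-2\chi(C)\bigr)\le 3t+2g. \tag{3.1}$$

There are four kinds of terms.

- A disc with one port contributes $-1$. By (c), there are at most $t$ of these.
- A disc with two ports contributes $0$. By (c), there are at most $t^2$ of these.
- A component with no ports is nonplanar by (d), so it contributes at least $0$. By (T2), there are at most $g$ of these.
- Every other component contributes at least $1$.

So (3.1) bounds the number of components, every $p_C$, and every $-\chi(C)$ in terms of $t$ and $g$. By the classification of compact surfaces, finitely many homeomorphism types with labeled ports remain. The class of a piece is determined by which of them it fits. ∎

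### 3.4 Minimal pieces have small treewidth

A piece is *minimal* if it embeds in $\Sigma$ and no equivalent piece has fewer edges.

**Lemma 3.4.** *Let a piece $P$ be drawn in $\Sigma$. Suppose $\Delta_0,\dots,\Delta_{2g+2}$ are closed discs bounded by cycles of $P$, each contained in the interior of the next, and $\Delta_{2g+2}$ contains no boundary vertex. Then $P$ is not minimal.*

*Proof.* Suppose $P$ is minimal. For each odd $i$, enlarge $\Delta_i$ to a maximal disc that is bounded by a cycle and lies in the interior of $\Delta_{i+1}$. Let $C_i$ be the cycle bounding $\Delta_i$.

Fix an odd $i$. A *bridge* of $C_i$ is either an edge outside $C_i$ with both ends on it, or a component of $P-V(C_i)$ together with its edges to $C_i$. Consider a bridge that is attached to $C_i$, lies outside $\Delta_i$, and does not contain $C_{i+1}$. It lies in the interior of $\Delta_{i+1}$.

If this bridge has two distinct attachments, a path between them lets us enlarge $\Delta_i$. If it has one, it is a planar graph with no boundary vertex, hanging from a single vertex. It can then be added next to that vertex in any drawing, so deleting it gives a smaller equivalent piece. Both cases are impossible.

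Hence the only bridge attached to $C_i$ from outside is the one containing $C_{i+1}$. Let $H_i$ consist of $C_i$ and the part of that bridge in $\Delta_{i+1}$. If no bridge is attached from outside, let $H_i=C_i$. The cycle $C_i$ is induced in $H_i$. The graph $H_i-V(C_i)$ is connected or empty, because a path can leave $\Delta_{i+1}$ only through $C_{i+1}$. The $g+1$ graphs $H_1,H_3,\dots,H_{2g+1}$ are pairwise disjoint.

Obtain $P'$ by deleting everything in the interior of $\Delta_1$. This removes $C_0$, so $P'$ has fewer edges than $P$. It fits every template that $P$ fits. We prove the converse, which contradicts minimality.

Let $P'$ be drawn in a template $M$. By (T2), some $H_i$ has a planar ribbon in this drawing. Erase all vertices and edges that originally lay in the interior of $\Delta_i$. Every remaining edge at $C_i$ belongs to $H_i$, so $C_i$ is now exposed by Lemma 2.1. Its free side contains a parallel closed curve that misses the drawing.

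Cut $M$ along this curve and cap both new boundary circles with discs. In the resulting surface, $C_i$ bounds an empty disc. Draw the original contents of $\Delta_i$ there, which gives a drawing of all of $P$. By (T3), move this drawing off the two caps. Remove the caps and glue the two circles back together. We have drawn $P$ in $M$. ∎

**Lemma 3.5.** *There is a constant $a\ge1$ such that every minimal piece with $t$ boundary vertices has treewidth at most $a\sqrt t-1$.*

*Proof.* Draw a minimal piece in $\Sigma$, and suppose it contains a $k$-wall $W$. By Theorem 2.3, it suffices to show that $k=O(\sqrt t)$. Call an inner brick *good* if it bounds a closed disc that contains no boundary vertex and whose interior misses $W$. We count the inner bricks that are not good.

Suppose an inner brick is not exposed in $W$. By Lemma 2.1, its union with its six neighbors has a nonplanar ribbon. Two such unions are disjoint when their central bricks are at distance more than $3$, and a ball of radius $3$ has $37$ bricks. By (T2), at most $37g$ inner bricks are not exposed.

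Each exposed brick runs parallel to its own boundary circle of the ribbon $Y$ of $W$. Let $F$ range over the closures of the components of $\Sigma\setminus Y$, and let $\nu_F$ count the boundary circles of $F$. Capping $Y$ gives a closed connected surface, so $\chi(Y)+\sum_F\nu_F\le2$. Also $\chi(Y)+\sum_F\chi(F)=2-g$. Hence
$$\sum_F\bigl(\nu_F-\chi(F)\bigr)\le g.$$
A disc contributes $0$, and any other $F$ contributes at least $\nu_F$. So all but at most $g$ exposed bricks bound a disc whose interior misses $W$. A boundary vertex lies in at most three of these closed discs.

Thus at most $38g+3t$ inner bricks are not good. The wall contains $\lfloor (k-2)/(4g+5)\rfloor^2$ disjoint balls of inner bricks of radius $2g+2$. If this number exceeds $38g+3t$, some ball consists of good bricks. Their discs have disjoint interiors and are glued along $W$ exactly as in the tiling. Let $\Delta_i$ be the union of those at distance at most $i$ from the center. These discs contradict Lemma 3.4. Hence $k=O(\sqrt t)$. ∎

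### 3.5 The size bound

*Proof of Theorem 3.1.* A piece equivalent to an embeddable piece is embeddable, so it suffices to bound minimal pieces. For real $t\ge1$, let $f(t)$ be the largest number of edges in a minimal piece with at most $t$ boundary vertices. This is finite by Lemma 3.3.

Let $P$, with boundary $B$, attain $f(t)$. Lemmas 2.4 and 3.5 give a set $S$ with $|S|\le a\sqrt t$ and a partition of the edges into subgraphs $P_1,P_2$ that share only vertices of $S$. For some $\theta\in[1/3,2/3]$, they contain at most $\theta t$ and $(1-\theta)t$ vertices of $B\setminus S$, respectively.

Give each nonempty $P_i$ the boundary $V(P_i)\cap(B\cup S)$, or one arbitrary vertex if that set is empty. By Lemma 3.2(2), it is minimal. Therefore
$$f(t)\le f(t_1)+f(t_2),\qquad t_1=\theta t+a\sqrt t,\quad t_2=(1-\theta)t+a\sqrt t .$$

Put $c=f(432a^2)$. We show by induction on $\lceil t\rceil$ that
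$$f(t)\le c\,(t-6a\sqrt t)\qquad\text{for all } t\ge144a^2.$$
For $t\le432a^2$, this holds because $t-6a\sqrt t\ge t/2\ge1$. For larger $t$, both $t_i$ lie in $[144a^2,\,t-1]$. Since $\sqrt\theta+\sqrt{1-\theta}\ge4/3$, induction gives
$$f(t)\le c\left(t+2a\sqrt t-6a\cdot\tfrac43\sqrt t\right)=c\,(t-6a\sqrt t).$$
For $1\le t<144a^2$ we have $f(t)\le c$. So $f(t)\le ct$ in all cases. ∎

## 4 The Culled Partition

We now show that Theorem 3.1 applies in linearly many places, all of which can be found by local search. In [16], the partition is chosen so that few edges lie inside the pieces. Here the pieces should contain many edges and have few boundary vertices. Our partition appears only in the analysis.

### 4.1 Candidates

We store a graph as one record per edge, and ignore isolated vertices. The darts at each vertex form a circular doubly linked list, in arbitrary order, and each dart stores the name of its vertex. One further circular list, the *global list*, contains all edges. Set
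$$K=6g+7,\qquad D=192\,c^2K .$$
Two edges are *close* if they have entries at most $D$ steps apart in a common list. Each edge is close to at most $6D$ others.

We regard a nonempty edge set $P$ as a piece. Its boundary $\partial P$ consists of its vertices that are incident with an edge outside $P$. If there are none, $\partial P$ is one arbitrarily chosen vertex of $P$. The constant $r$ below is fixed in Lemma 4.1.

**Definition 4.1.** A *candidate* is a set $P$ of at most $r$ edges that is connected under closeness, embeds in $\Sigma$, and satisfies $|P|>c\,|\partial P|$.

By Theorem 3.1, every candidate is equivalent to a piece with fewer edges. There are finitely many pieces with at most $r$ edges, so the algorithm can hold a table of such replacements.

### 4.2 Counting candidates

**Lemma 4.1.** *There are constants $r$, $m_0$ and $\gamma>0$ such that every graph that embeds in $\Sigma$ and has $m\ge m_0$ edges has at least $\gamma m$ candidates, however its lists are ordered.*

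*Proof.* Let $r_0$ be given by Theorem 2.2 for $\delta=1/(2D^2)$. Put $r=Dr_0$ and $m_0=\max\{D,24cg\}$.

**Culling and partitioning.** Let $X$ be the set of vertices of degree greater than $D$, so $|X|\le2m/D$. The graph $G$ has at most $2m$ vertices. Theorem 2.2 gives $S\subseteq V(G)\setminus X$ with $|S|\le m/D^2$ such that every component of $G-X-S$ has at most $r_0$ vertices.

Partition the edges into *fragments*. For each component of $G-X-S$, the edges with an end in it form one fragment. Every remaining edge is a fragment by itself. A fragment has at most $r$ edges. It is connected under closeness, because edges that share a vertex outside $X$ are close.

For a fragment $Q$, let $A(Q)=V(Q)\cap(X\cup S)$. Then $|\partial Q|\le\max\{1,|A(Q)|\}$. Call $Q$

- *large* if $|Q|>c\max\{1,|A(Q)|\}$;
- *light* if it is not large, $A(Q)\subseteq X$, and $|A(Q)|\le2$;
- *exceptional* otherwise.

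**Exceptional fragments.** Let $h$ be their number, and let $I$ be the sum of $|A(Q)|$ over them. At most $D|S|\le m/D$ fragments meet $S$, and every other exceptional fragment has $|A(Q)|\ge3$. Thus $h\le m/D+I/3$.

The incidence graph between these fragments and $X\cup S$ is a minor of a subdivision of $G$. Since $|X\cup S|\le3m/D$, (T1) gives $I\le2(h+3m/D)+2g$. The two inequalities yield $I\le24m/D+6g$. So exceptional fragments contain at most $cI\le m/2$ edges.

**Large fragments.** Each is a candidate. If together they contain at least $m/4$ edges, there are at least $m/(4r)$ candidates.

**Light fragments.** Otherwise the light fragments contain at least $m/4$ edges. Each has at most $2c$ edges, so there are at least $m/(8c)$ of them. We group those that have the same set $A(Q)$ and lie near each other in a list.

The two-element sets $A(Q)$ of light fragments are the edges of a simple graph on $X$, and this graph is a minor of $G$. By (T1), all its subgraphs have average degree at most $6g+6$. It therefore has an orientation with out-degree at most $6g+6$. Assign each such pair to the list of its tail, each singleton to the list of its vertex, and the empty set to the global list. Each list receives at most $K$ sets.

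The lists of $X$ and the global list each have length at least $D$, and their total length is at most $3m$. Cut them into at most $6m/D$ blocks of at most $D$ consecutive entries. Place each light fragment $Q$ in a block that contains one of its edges and belongs to the list assigned to $A(Q)$.

Classify the light fragments by their block and their set $A(Q)$. There are at most $6Km/D$ classes. Divide each class into groups of $2c+1$ fragments, with at most $2c$ left over. In total, at most $12cKm/D=m/(16c)$ fragments are left over. Hence there are at least $m/(16c(2c+1))$ groups.

The union of a group is connected under closeness and has at most two boundary vertices. It has more than $2c$ edges and at most $2c(2c+1)\le r$. So it is a candidate. ∎

## 5 The Embedding Algorithm

### 5.1 Algorithm

Let $N=3n+3g$.

> **Algorithm 1: Parallel Embedding**
>
> **Input:** A simple graph, as adjacency arrays.
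> **Output:** A $\Sigma$-scheme, or a rejection.
>
> 1. **Initialization.** Reject if there are more than $N$ edges. Build the lists of Section 4.1.
> 2. **Compression.** Perform $T=O(\log n)$ rounds. In each, select non-conflicting candidates and replace them by smaller equivalent pieces. Reject if a size check fails.
> 3. **Base case.** At most $m_0$ edges remain. Look up a $\Sigma$-scheme, and reject if there is none.
> 4. **Extension.** Reverse rounds $T,\dots,1$, updating the scheme.
> 5. **Output.** Write each adjacency array in rotation order, with the edge signs.

### 5.2 One round

Two candidates *conflict* if they share an edge or an edge of one is close to an edge of the other. Each edge lies in $O(1)$ candidates, so the conflict graph has degree at most a constant $\Lambda$.

Each edge can list its candidates and their conflicts in constant time by following pointers. In particular, a vertex of $P$ has no edge outside $P$ exactly when the list successor of each of its darts in $P$ is again in $P$. A candidate is named by its lowest record number and an index of constant size.

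Three color reductions, starting from these names, properly color the conflict graph with
$$q=(\log\log\log n)^{O(1)}\le\sqrt{\log\log n}$$
colors in constant depth. We then select an independent set in one of two ways.

- **Greedy selection.** Process the colors in order, selecting every candidate with no selected neighbor. This takes $q$ steps and selects at least a $1/(\Lambda+1)$ fraction of the candidates.
- **Seeded selection.** Given a *seed* $Z\subseteq[q]$, select each candidate whose color is in $Z$ and whose neighbors' colors are not. This takes constant depth. A uniformly random $Z$ selects any given candidate with probability at least $2^{-\Lambda-1}$, so some seed selects at least this fraction.

Each selected candidate $P$ is replaced by its smaller equivalent $R$, which reuses some of the records of $P$. At each boundary vertex, the darts of $P$ are unlinked, and those of $R$ are inserted in place of one of them. Freed records leave the global list and never hold an edge in a later round. One of them stores a constant-size *log entry* describing the replacement and its round. Its record number also provides names for the new interior vertices.

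Selected candidates have no adjacent list entries, so all these updates run together in constant depth. The effect is the same as making the replacements one at a time. By Lemma 3.2(1), the new graph embeds in $\Sigma$ if and only if the old one does.

Call a round *successful* if it selects at least a $2^{-\Lambda-1}$ fraction of the candidates. Greedy rounds are always successful. Put $\eta=\gamma2^{-\Lambda-1}$ and
$$\mu_i=\max\{m_0,\ (1-\eta)^iN\}.$$
By Lemma 4.1, a successful round takes an embeddable graph with at most $\mu_i$ edges to one with at most $\mu_{i+1}$ edges. A *size check* after round $i$ counts the edges and rejects if there are more than $\mu_i$.

### 5.3 Scheduling the rounds

**Lemma 5.1.** *In $O(n)$ work and space and $O(\log n)$ depth, one can either correctly reject or perform $T=O(\log n)$ rounds that leave at most $m_0$ edges.*

*Proof.* Let $j=\lceil\log n/\log\log n\rceil$. We use three stages.

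**Stage I: compacting after every round.** Perform $\lceil\eta^{-1}\ln\log n\rceil$ greedy rounds. After each, make a size check and compute a compact array of pointers to the surviving records.

To keep the work of a round linear, first sort the candidates by color. For this, cut them into blocks of $q$, count the colors in each block sequentially, scan the counts in order of color, and distribute. Round $i$ then takes $O(\mu_{i-1})$ work and $O(q+j)$ depth. The stage takes $O(n)$ work and $O(\log n)$ depth, and leaves $O(n/\log n)$ edges.

**Stage II: making room for copies.** Assign one processor to each remaining record, and perform $\lceil qj/\eta\rceil$ greedy rounds without sorting or compacting. Each takes $O(q)$ depth. The total depth is $O(q^2j)=O(\log n)$, so the work is $O(n)$.

Now make a size check and compact. At most $\max\{m_0,\,e^{-qj}N/\log n\}$ records remain. Since $2^{qj}=n^{o(1)}$, a collection of $2^{qj}$ copies of the graph occupies $O(n/\log n)$ records.

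**Stage III: trying all seeds.** Proceed in batches of $j$ seeded rounds. For a batch, make one copy of the current graph for each of the $2^{qj}$ sequences of seeds. The copies keep the original record numbers for naming candidates. Run every sequence on its own copy, and count the surviving edges with a scan.

If the graph embeds in $\Sigma$, some sequence makes all $j$ rounds successful, since a suitable seed exists at every step. That copy passes the size check. So we reject if no copy passes. Otherwise we choose a copy that passes and run its sequence on the actual graph.

A batch takes $O(j)$ depth and $O(jn/\log n)$ work. After $O(\log\log n)$ batches we have $\mu_i=m_0$. The stage takes $O(n)$ work and $O(\log n)$ depth. ∎

### 5.4 The deterministic extender

The next lemma reverses one replacement. It never reads the rotation at a boundary vertex, whose degree may be large.

**Lemma 5.2.** *Let $G'$ arise from $G$ by replacing a candidate $P$ with $R$, and take any $\Sigma$-scheme of $G'$. From the rotations at the interior vertices of $R$ and the signs of its edges, a table lookup gives*

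1. *rotations at the interior vertices of $P$, and signs for its edges;*
2. *for each dart of $R$ at a boundary vertex, a possibly empty sequence of darts of $P$ at that vertex.*

*Substituting these sequences for the darts of $R$, and keeping the rest of the scheme, gives a $\Sigma$-scheme of $G$.*

*Proof.* Take a drawing of $G'$ with the given scheme. The data we read specify how the bands of the tube of $R$ are attached to its discs and how they twist. They therefore determine the tube up to a homeomorphism that respects the ports and the local orientations at discs and ports.

The piece $P$ fits this tube because $R$ does. For each of the finitely many possibilities that can occur, fix one drawing of $P$ in the tube and local orientations at its interior vertices. If $\Sigma$ is orientable, take these from the orientation of the tube. Store the resulting rotations and signs. For each port, also store the darts entering it, in the order given by its local orientation.

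Transferring this drawing to the actual tube gives a drawing of $G$ with the stated scheme. ∎

Reversing one replacement does not change the data read by any other replacement of the same round. All of them can therefore be reversed together.

**Lemma 5.3.** *Steps 4 and 5 take $O(n)$ work and space and $O(\log n)$ depth.*

*Proof.* Keep each rotation as a linear linked list, and let each current dart point to its node. To substitute a sequence for a dart, insert new nodes immediately after the dart's node and leave that node as a placeholder. Different substitutions change different pointers. Each log entry creates $O(1)$ nodes, so there are $O(n)$ nodes in total.

An interior vertex of $R$ has $O(1)$ darts, but its list may contain many placeholders. To read its rotation in constant time, we give the nodes integer keys that increase along each list. Let $z$ be a constant power of two greater than $2\max\{r,m_0\}$, and treat the base case as round $T+1$. While reversing round $i$:

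- the $k$-th node of a newly created list receives the key $kz^i$;
- the $k$-th node inserted after a node with key $x$ receives the key $x+kz^i$.

Just before this step, all keys are multiples of $z^{i+1}$. Since $k<z$, the keys remain increasing. They are less than $z^{T+2}=n^{O(1)}$, so each occupies $O(1)$ words. Comparing the keys of the darts at an interior vertex gives its rotation.

A round is thus reversed in constant depth. We use the same assignment of processors to records as when the round was performed, and each processor checks whether its record holds a log entry for that round. The total work is $O(n)$.

Finally, rank the lists, giving placeholders weight $0$ and other nodes weight $1$. This gives each dart its position in the rotation of its vertex. ∎

### 5.5 Overall bounds

*Proof of Theorem 1.1.* It remains to implement Step 1, where we must pair the two array entries of each edge.

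Call a vertex *low* if its current array has at most $12(g+1)$ entries. Any entry that names a low vertex finds its partner by reading that vertex's array. Link all such pairs, remove them, and compact. If $m'$ edges remained before this step, at most $m'/(6(g+1))$ vertices were not low. In an embeddable graph these span at most $m'/2$ edges, by (T1). We reject if the number of edges fails to halve.

After $O(\log\log n)$ repetitions, $O(n/\log n)$ entries remain, and a comparison sort pairs them. Step 1 therefore takes $O(n)$ work and space and $O(\log n)$ depth. Lemmas 5.1 and 5.3 give the same bounds for the other steps.

If the input embeds in $\Sigma$, then so does every intermediate graph, and no step rejects. If no step rejects, Lemma 5.2 shows that the output is a $\Sigma$-scheme of the input. ∎

### 5.6 Applications

**Corollary 5.4.** *Fix $g_0$. For a simple graph given as adjacency arrays, one can find an embedding of minimum Euler genus, or report that the Euler genus exceeds $g_0$, in deterministic $O(n)$ work and $O(\log n)$ depth on a CRCW PRAM. The same holds for orientable genus.*

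*Proof.* Apply Theorem 1.1 to each of the finitely many relevant surfaces. ∎

**Corollary 5.5.** *Fix $\Sigma$. If a simple graph on $[n]$ is given as an unordered list of $m$ edges, it can be embedded in $\Sigma$, or correctly rejected, in $O(n+m)$ work and polylogarithmic depth with high probability.*

*Proof.* Group the darts by vertex with the semisort of [16], padding with $n$ dummy records. Then apply Theorem 1.1. ∎

A deterministic version of Corollary 5.5 would also derandomize semisorting for keys in $[n]$. Joining each record to a vertex that represents its key gives a star forest, and the rotations at the centers group the records by key.

## References

1. N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 1990.
2. S. Arnborg, B. Courcelle, A. Proskurowski, D. Seese. An algebraic theory of graph reduction. *J. ACM*, 1993.
3. J. Baste, I. Sau, D. M. Thilikos. Hitting minors on bounded treewidth graphs. IV. An optimal algorithm. arXiv:1907.04442.
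4. P. Bhatt, K. Diks, T. Hagerup, V. Prasad, T. Radzik, S. Saxena. Improved deterministic parallel integer sorting. *Inf. Comput.*, 1991.
5. H. Bodlaender, T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*, 1998.
6. H. Bodlaender, B. van Antwerpen-de Fluiter. Reduction algorithms for graphs of small treewidth. *Inf. Comput.*, 2001.
7. R. Cole. Parallel merge sort. *SIAM J. Comput.*, 1988.
8. R. Cole, U. Vishkin. Faster optimal parallel prefix sums and list ranking. *Inf. Comput.*, 1989.
9. E. Demaine, F. Fomin, M. Hajiaghayi, D. M. Thilikos. Subexponential parameterized algorithms on bounded-genus graphs and $H$-minor-free graphs. *J. ACM*, 2005.
10. M. Elberfeld, K. Kawarabayashi. Embedding and canonizing graphs of bounded genus in logspace. *STOC*, 2014.
11. D. Eppstein, Z. Galil, G. Italiano, T. Spencer. Separator based sparsification I: Planarity testing and minimum spanning trees. *J. Comput. Syst. Sci.*, 1996.
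12. M. Ghaffari, C. Jiang. True work-efficiency in parallel derandomization. arXiv:2608.21987.
13. A. Goldberg, S. Plotkin, G. Shannon. Parallel symmetry-breaking in sparse graphs. *SIAM J. Discrete Math.*, 1988.
14. T. Hagerup. Optimal parallel algorithms on planar graphs. *Inf. Comput.*, 1990.
15. J. Hopcroft, R. Tarjan. Efficient planarity testing. *J. ACM*, 1974.
16. C. Hutton, A. Melrod. High probability work efficient parallel algorithms. arXiv:2603.00898.
17. C. Hutton, A. Melrod. Truly work-efficient parallel deterministic $(\Delta+1)$-coloring and maximal independent set. arXiv:2608.08296.
18. J. JáJá, J. Simon. Parallel algorithms in graph theory: Planarity testing. *SIAM J. Comput.*, 1982.
19. K. Kawarabayashi, B. Mohar, B. Reed. A simpler linear time algorithm for embedding graphs into an arbitrary surface and the genus of graphs of bounded tree-width. *FOCS*, 2008.
20. P. Klein, J. Reif. An efficient parallel algorithm for planarity. *J. Comput. Syst. Sci.*, 1988.
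21. R. Lipton, R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.
22. B. Mohar. A linear time algorithm for embedding graphs in an arbitrary surface. *SIAM J. Discrete Math.*, 1999.
23. B. Mohar, C. Thomassen. *Graphs on Surfaces*. Johns Hopkins University Press, 2001.
24. V. Ramachandran, J. Reif. Planarity testing in parallel. *J. Comput. Syst. Sci.*, 1994.
25. N. Robertson, P. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *J. Algorithms*, 1986.
26. C. Thomassen. A simpler proof of the excluded minor theorem for higher surfaces. *J. Combin. Theory Ser. B*, 1997.
27. N. Zeh. I/O-optimal planar embedding using graph separators. Technical Report TR-01-07, Carleton University, 2001.
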